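# Branching Strategies for a Time-Indexed Formulation of Single-Machine Scheduling: Tight Bounds on Tree Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker, Hurkens, and Savelsbergh [1995] compared three branching strategies experimentally in a branch-and-cut algorithm for $1|r_j|\sum w_jC_j$. We determine how large a tree each strategy needs, in the worst case, to bring the lower bound within a factor $1+\varepsilon$ of the optimum. Consider at most $n$ jobs with processing times at most $P$, where $\varepsilon$ is sufficiently small, $P\ge1/\varepsilon$, and $n\ge P/\varepsilon$. The answer is $P^{\Theta(\log(1/\varepsilon)/\varepsilon)}$ for GUB dichotomy, $P^{\Theta(\log P/\varepsilon)}$ for variable dichotomy, and $n^{\Theta(P/\varepsilon)}$ for positional branching. The upper bounds are attained by explicit rules without cuts. The lower bounds hold even if every node contains all integral inequalities with right-hand side at most $\sqrt P$ that are valid for partial schedules.

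*Key words:* scheduling, branch-and-cut, branching strategies, approximation.

## 1 Introduction

Time-indexed formulations give strong bounds for single-machine scheduling problems. Sousa and Wolsey [1992] derived cuts for them. Van den Akker, Van Hoesel, and Savelsbergh [1999] characterized the facets with right-hand side 1 and 2 of the convex hull of partial schedules, and Waterer, Johnson, Nobili, and Savelsbergh [2002] related these facets to node packing.

Van den Akker, Hurkens, and Savelsbergh [1995] built a branch-and-cut algorithm for $1|r_j|\sum w_jC_j$ on these facets. They tried branching on a single variable (variable dichotomy), splitting the range of start times of a job (GUB dichotomy), and fixing the next job in the sequence (positional branching). Variable dichotomy performed worst, and they suggested that positional branching might be preferable when processing times are large.

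In this paper, we ask how many nodes each strategy needs to reduce the gap to a given tolerance. For a fixed small tolerance, the answer is polynomial in the largest processing time $P$ for GUB dichotomy, quasi-polynomial for variable dichotomy, and exponential for positional branching. In the range stated in Theorem 1, we determine all three exponents up to constant factors, and cuts with right-hand side up to $\sqrt P$ change none of them.

Cuts do affect where one can branch. With the cuts of right-hand side 1, a modification of the mean start time rule of the 1995 paper attains the bound for GUB dichotomy. Without cuts, branching at the mean can take $\Omega(\sqrt P)$ nodes on two jobs.

For the root node, Goemans, Queyranne, Schulz, Skutella, and Wang [2002] proved a ratio of at most 1.6853, already for a weaker relaxation. Afrati et al. [1999] gave a polynomial-time approximation scheme based on dynamic programming, which does not bound the value of linear programs in a search tree. We borrow their devices of stretching time, comparing the length of a job with its start time, and singling out the heaviest jobs of each size.

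The closest work is that of Encz, Mastrolilli, and Vercesi [2025], who showed that branch-and-bound yields approximation schemes for certain knapsack and makespan problems. Exponential lower bounds for exact solution of other integer programs are given by Dey and Shah [2022] and Dey, Dubey, and Molinaro [2023]. Basu, Conforti, Di Summa, and Jiang [2022] compare branching with cutting. We know of no earlier matching bounds for the three strategies considered here.

Section 2 states the main theorem, and Section 3 develops a primal heuristic. Sections 4 and 5 prove the upper and lower bounds.

## 2 The formulation and the branching strategies

Job $j$ has an integral processing time $p_j\ge1$, an integral release date $r_j\ge0$, and a rational weight $w_j\ge0$. The horizon satisfies $T\ge\max_jr_j+\sum_jp_j$. The variable $x_{js}$, for $s=r_j,\dots,T-p_j$, indicates that job $j$ starts at time $s$. An *LP solution* is a vector $x\ge0$ with

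$$\sum_s x_{js}=1\qquad(j=1,\dots,n),\tag{1}$$

$$\sum_j\ \sum_{s:\,s\le t<s+p_j}x_{js}\le1\qquad(0\le t<T).\tag{2}$$

Its value is $z(x)=\sum_{j,s}w_j(s+p_j)x_{js}$. The optimal value of a schedule is denoted by $z^*$.

A *$k$-cut* is an inequality $ax\le b$, with $a,b$ integral and $b\le k$, that is valid for all partial schedules, i.e., schedules from which jobs may be missing.

A node of a search tree specifies a set $A_j$ of allowed start times for each job. Its *bound* is the minimum of $z(x)$ over the LP solutions that use only allowed start times and satisfy the cuts at the node. An infeasible node has bound $\infty$. A cut that is valid only for the partial schedules allowed at a node becomes globally valid when the coefficients of forbidden variables are set to zero. Such local cuts are therefore included.

The three strategies are as follows.

- *Variable dichotomy* chooses $j,s$ and splits $A_j$ into $A_j\cap\{s\}$ and $A_j\setminus\{s\}$.
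- *GUB dichotomy* chooses $j,t$ and splits $A_j$ into the times below $t$ and the times at least $t$.
- *Positional branching* maintains a sequence of jobs, each started as early as possible, after which all other jobs must be processed. There is a child for each job $j$ that can be appended. This child may be omitted if another unfixed job can be completed by $r_j$.

An *$\varepsilon$-tree* is a tree in which every leaf has bound at least $z^*/(1+\varepsilon)$. Its *size* is its number of leaves. An algorithm that certifies a ratio $1+\varepsilon$ by these bounds must build an $\varepsilon$-tree, whatever its node selection and primal heuristics.

**Theorem 1** *There is an $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $P\ge1/\varepsilon$, $n\ge P/\varepsilon$, and $0\le k\le\sqrt P$ be integers. Suppose that every node contains all $k$-cuts. Over the instances with at most $n$ jobs and processing times at most $P$, the worst-case size of a smallest $\varepsilon$-tree is*

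| strategy | size |
|---|---|
| GUB dichotomy | $P^{\Theta(\log(1/\varepsilon)/\varepsilon)}$ |
| variable dichotomy | $P^{\Theta(\log P/\varepsilon)}$ |
| positional branching | $n^{\Theta(P/\varepsilon)}$ |

*The constants in the exponents are absolute.*

## 3 A primal heuristic

In this section and the next, $0<\varepsilon\le1/4$, $\delta=\varepsilon/30$, and $K=\lceil\delta^{-4}\rceil$. No relation between $n$, $P$, and $\varepsilon$ is assumed.

*Class* $c$ consists of the jobs with $2^c\le p_j<2^{c+1}$. Let $L\le1+\log_2P$ be the number of nonempty classes. The $K$ heaviest jobs of each class, or all its jobs if there are fewer, are *major*. Ties are broken once and for all. The other jobs are *minor*.

Given an LP solution $x$, let $S_j$ be a random variable with $\Pr[S_j=s]=x_{js}$. Put $\mu_j=E[S_j]$ and $\bar C_j=\mu_j+p_j$. Job $j$ is *late* if $S_j\ge p_j/\delta$ with probability 1.

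The *core* of job $i$ is the interval $[\mu_i+\delta p_i,\ \mu_i+(1-\delta)p_i)$. Job $i$ covers its core whenever $|S_i-\mu_i|\le\delta p_i$. We call $i$ *pinned* if

- $\Pr[|S_i-\mu_i|>\delta p_i]\le\delta^3$, and
- for each $j\ne i$, the interval $[S_j,S_j+p_j)$ meets the core of $i$ with probability at most $\delta^3$.

We will show that $x$ can be rounded at small cost once every major job is late or pinned.

**Lemma 1** *Job $i$ is pinned in each of the following cases:*

*(a) the largest and smallest values of $S_i$ differ by at most $\delta p_i$;*

*(b) $x$ satisfies all 1-cuts and $E|S_i-\mu_i|\le\delta^4p_i$.*

**Proof.** In case (a), job $i$ always covers its core, so by (2) no other job meets it.

In case (b), the first condition follows from Markov's inequality. Fix $j\neq i$. Take the variables $x_{is}$ with $|s-\mu_i|\le\delta p_i$, together with the variables $x_{js}$ for which $[s,s+p_j)$ meets the core. No partial schedule uses two of them, so a 1-cut bounds their sum by 1. This gives the second condition. $\square$

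### 3.1 Removing preemptions

In a preemptive schedule, a *piece* is a maximal interval in which one job is processed. The *mean busy time* $M_j$ is the average time at which the work of job $j$ is done. The schedule is *nested* if no two jobs have pieces in the order $i,j,i,j$.

The next proof adapts the discrepancy argument of Traub, Vargas Koch, and Zenklusen [2023, Theorem 2.11], which uses the bitwise rounding of Lovász, Spencer, and Vesztergombi [1986]. We give it in full because we need an error bound that varies with time.

**Lemma 2** *Partition the jobs into $B$ and $F$. Consider a nested preemptive schedule in which no job of $B$ is preempted and no job $j\in F$ starts before $p_j/\delta$. Let $C_i$ be the completion time of $i\in B$. Then we can construct a nonpreemptive schedule of value at most*

$$(1+5\delta)\Big(\sum_{i\in B}w_iC_i+\sum_{j\in F}w_jM_j\Big).$$

**Proof.** Let piece $q$ start at $t_q$ and contain a fraction $y_q$ of job $j(q)$. We round $y$ to a 0-1 vector, keeping the sum for each job equal to 1, and monitor

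$$W(t)=\sum_{q:\,t_q<t}p_{j(q)}y_q,\qquad \Gamma=\sum_{q:\,j(q)\in F}w_{j(q)}t_qy_q.$$

Initially $\Gamma\le\sum_{j\in F}w_jM_j$. A job can change $W(t)$ only if it has a piece starting before $t$ and another starting at or after $t$. Such a job has $p_j\le\delta t$.

Choose $b$ such that $2^b$ is at least the number of pieces. Round each $y_q$ down to a multiple of $2^{-b}$, and give the remainder to the first piece of the same job. This does not increase $\Gamma$, and it changes $W(t)$ by at most $\delta t$.

Now suppose that all entries are multiples of $2^{-e}$, with $e\ge1$. Each job has an even number of entries that are odd multiples. Pair these consecutively in time, and associate with a pair $q,q'$ the interval $(t_q,t_{q'}]$. Because the schedule is nested, any two of these intervals are disjoint or one contains the other.

Assign signs $\sigma=\pm1$ to the pairs, from the outer intervals inward. Give each pair a sign opposite to that of the sum of $\sigma p_j$ over the pairs enclosing it, and either sign if this sum is zero. By induction along a chain of intervals, the sum of $\sigma p_j$ over the intervals containing $t$ has absolute value at most $\delta t$.

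For each pair, add $\sigma2^{-e}$ to $y_q$ and subtract it from $y_{q'}$. If this would increase $\Gamma$, reverse all signs first. The entries become nonnegative multiples of $2^{-e+1}$, and $W(t)$ changes by at most $2^{-e}\delta t$.

After the rounds $e=b,\dots,1$, one piece of each job $j$ is selected. Let $\theta_j$ be its start. Then $\sum_Fw_j\theta_j\le\sum_Fw_jM_j$, and $W(t)$ has changed by at most $2\delta t$. At the start $t$ of a piece, the original $W(t)$ is the busy time in $[0,t)$. Hence, for $\theta_i\le\theta_j$,

$$\theta_i+\sum_{h:\,\theta_i\le\theta_h<\theta_j}p_h\le(1+4\delta)\theta_j.$$

Schedule the jobs as early as possible in order of $\theta_j$. Since $r_i\le\theta_i$ for all $i$, job $j$ completes by $(1+4\delta)\theta_j+p_j$. This is at most $(1+5\delta)\theta_j$ for $j\in F$ and at most $(1+5\delta)C_j$ for $j\in B$. $\square$

### 3.2 Rounding an LP solution

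**Theorem 2** *If every major job is late or pinned in an LP solution $x$, then a schedule of value at most $(1+\varepsilon)z(x)$ can be constructed in time polynomial in the size of the formulation and of $x$.*

**Proof.** Let $B$ be the set of pinned jobs and $F$ the set of remaining jobs. From now on, cores are those of jobs in $B$. They are disjoint by the definition of pinned. In the first three steps, jobs of $F$ may share the machine at fractional rates.

*Step 1: removing tails.* For $j\in F$, condition $S_j$ on the event $S_j\le\mu_j/\delta$, which has probability at least $1-\delta$. Process $j$ at time $t$ at a rate equal to the conditional probability that $S_j\le t<S_j+p_j$.

Job $j$ now has mean busy time at most $\bar C_j$ and is finished by $\bar C_j/\delta$. At most a fraction $\delta^3/(1-\delta)$ of its work lies in any one core. By (2), the total rate of $F$ is at most $1/(1-\delta)$ everywhere and at most $\delta^3/(1-\delta)$ on cores.

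*Step 2: postponing minor jobs.* If $j\in F$ belongs to class $c$, take its work before $p_j/\delta$ and spread it evenly over $[2^{c+1}/\delta^2,2^{c+2}/\delta^2)$. Only minor jobs are affected, since the major jobs of $F$ are late.

The work moved in class $c$ is at most $2^{c+1}/(\delta(1-\delta))$, and different classes use disjoint intervals. So the total rate increases by at most $\delta/(1-\delta)$. It is now at most $\lambda:=1+5\delta$ everywhere and at most $2\delta$ on cores.

*Step 3: making room for pinned jobs.* Outside the cores, move work from time $t$ to time $\lambda t$. If $[u,v)$ is the core of $i$, reserve $[\lambda u,\lambda u+p_i)$ for job $i$, and map the work of $F$ in $[u,v)$ affinely onto $[\lambda u+p_i,\lambda v)$. The latter interval has length

$$\Big(\lambda-\frac1{1-2\delta}\Big)(v-u)\ge2\delta(v-u).$$

Thus the total rate is at most 1. No work has moved to an earlier time, and each $i\in B$ starts after $r_i$ and completes by $\lambda\bar C_i$.

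We now bound $M_j$ for $j\in F$. Work at a time $t$ in the core $[u,v)$ of $i$ is moved to a time at most $\lambda t+p_i$. Since $u\ge\delta p_i$, we have $p_i\le t/\delta$ and $v\le u/\delta$. Consequently, the cores that begin before $\bar C_j/\delta$ lie in $[0,\bar C_j/\delta^2]$, and their jobs have total length at most $\bar C_j/(\delta^2(1-2\delta))$. The work of $j$ that was not moved in Step 2 therefore contributes to $M_j$ at most

$$\lambda\bar C_j+\frac{\delta^3}{1-\delta}\cdot\frac{\bar C_j}{\delta^2(1-2\delta)}\le(1+7\delta)\bar C_j.$$

The work that was moved in Step 2 is done by time $(\lambda+1/\delta)\,4p_j/\delta^2\le5p_j/\delta^3$.

In any schedule, the $q$th job of class $c$ to finish does so no earlier than $q2^c$. Ordering each class by nonincreasing weight gives $z^*\ge(K/2)\sum_{j\text{ minor}}w_jp_j$. Hence

$$\sum_{i\in B}w_iC_i+\sum_{j\in F}w_jM_j\le(1+7\delta)z(x)+10\delta z^*.\tag{3}$$

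*Step 4: Smith's rule.* Keep the reserved intervals. In the remaining time, schedule $F$ preemptively with release dates $\max\{r_j,p_j/\delta\}$, using a fixed priority list in nonincreasing order of $w_j/p_j$.

This does not increase the left-hand side of (3), by the argument of Goemans et al. [2002]. For each initial segment $H$ of the list, the rule works on $H$ whenever possible. It thus minimizes the unfinished work of $H$ at every time, and hence its integral $\sum_Hp_jM_j$. The sum $\sum_Fw_jM_j$ is a nonnegative combination of these quantities.

The resulting schedule is nested, because a job never runs between two pieces of a job of higher priority. Lemma 2 gives a schedule whose value $Z\ge z^*$ satisfies

$$Z\le(1+5\delta)\big((1+7\delta)z(x)+10\delta Z\big).$$

As $\delta\le1/120$, it follows that $Z\le(1+30\delta)z(x)$. The construction needs only the reserved intervals, Step 4, and Lemma 2, and so takes polynomial time. $\square$

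## 4 Upper bounds

By Theorem 2, we may stop at a node whose optimal LP solution makes every major job late or pinned.

We use the following observation twice. At a feasible node, the jobs of class $c$ that are forced to start before $2p_j/\delta$ are processed within $[0,2^{c+1}(2/\delta+1))$. By (2), there are at most $4/\delta+2$ of them. Allowing for one further branching, we obtain:

(∗) At a child of a feasible node in a dichotomy, at most $5L/\delta$ jobs $j$ are forced to start before $2p_j/\delta$.

### 4.1 GUB dichotomy

We consider two rules.

- The *mean rule* adds all violated 1-cuts at each node, which the separation algorithm of Van den Akker, Hurkens, and Savelsbergh [1995] accomplishes. It calls $j$ *spread* if $E|S_j-\mu_j|>\delta^4p_j$. The *centre* of $j$ is $\mu_j$.
- The *midpoint rule* requires no cuts. It calls $j$ *spread* if the extreme values of $S_j$ differ by more than $\delta p_j$. The *centre* of $j$ is their average.

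With either rule, further cuts may be added. A node is processed as follows.

```
GUB(node)
begin
  solve the linear program; if it is infeasible then return;
  if some major job j is spread and not late
    then branch on j at t* = min{centre of j, 2p_j/δ};
    else apply the heuristic of Theorem 2;
end.
```

The choice among eligible jobs and the order of the nodes are arbitrary.

**Theorem 3** *With either rule, the algorithm builds an $\varepsilon$-tree of size $(1/\varepsilon)^{O(\min\{n,\,L/\varepsilon\})}$ and finds a schedule of value at most $(1+\varepsilon)z^*$.*

**Proof.** Put $\gamma=\delta^4/2$. If $j$ is spread, then $S_j$ takes values at distance at least $\gamma p_j$ on both sides of its centre. For the mean rule, this follows from $E(S_j-\mu_j)^+=E(\mu_j-S_j)^+>\gamma p_j$. If $t^*=2p_j/\delta$, then $S_j$ takes a value below $p_j/\delta$, since $j$ is not late.

In every case, $S_j$ takes a value at most $t^*-\gamma p_j$ and a value at least $t^*$. Both children lose a variable, so the tree is finite. By Lemma 1 and Theorem 2, it is an $\varepsilon$-tree. Some leaf allows an optimal schedule, and there the heuristic finds a schedule of value at most $(1+\varepsilon)z^*$.

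Describe a node by real intervals $[a_j,b_j)$ for the major jobs, starting from $[0,\infty)$. We claim that every bounded interval lies in $[0,2p_j/\delta)$ and has length at least $\gamma p_j$. For a left child, this follows from the previous paragraph. A right child has a bounded interval only if its parent has one. In that case $t^*$ is the centre, so $b_j>t^*+\gamma p_j$.

Choose independent random points $U_j$ for the major jobs. With probability $1/K$, let $U_j$ be uniform on $[0,2p_j/\delta)$, and otherwise let $U_j=2p_j/\delta$. An unbounded interval contains $U_j$ with probability at least $1-1/K$. A bounded interval contains it with probability at least $\gamma\delta/(2K)\ge\delta^{10}$.

By (∗), a leaf has at most $d=\min\{n,5L/\delta\}$ bounded intervals. Its box therefore contains $U$ with probability at least

$$(1-1/K)^{KL}\delta^{10d}\ge4^{-L}\delta^{10d}.$$

The boxes of different leaves are disjoint, so there are at most $4^L\delta^{-10d}$ leaves. Since $L\le d$, the bound follows. $\square$

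In particular, the size is at most $P^{O(\log(1/\varepsilon)/\varepsilon)}$ for $P\ge2$, whatever the number of jobs. It is also at most $(1/\varepsilon)^{O(n)}$, whatever the horizon.

The following example shows that the mean rule needs its cuts. Let $P=h^2$, with $h$ large and even, and let $T=3P$. Take two jobs of weight 1 with $(p_1,r_1)=(P,0)$ and $(p_2,r_2)=(1,P/2)$. Then $z^*=2P+1$.

Consider a node that imposes only integral lower bounds $a_j\ge r_j$ on the start times, with $a_1+a_2\le0.6P$. Start job 1 at $a_1$ with probability $1-1/h$ and at $a_1+P$ otherwise. Start job 2 uniformly on $a_2,\dots,a_2+h-1$. This LP solution has value at most $a_1+a_2+P+1+2h<z^*/1.2$. Without cuts, every optimal LP solution at the node therefore has $\mu_j\le a_j+2h$ for both jobs. If we branch at or below the mean, the path of right children in a $\frac15$-tree has length at least $0.1P/(2h)=\sqrt P/20$.

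### 4.2 Variable dichotomy and positional branching

**Theorem 4** *With or without cuts, variable dichotomy admits an $\varepsilon$-tree of size $(P/\varepsilon)^{O(L/\varepsilon)}$, and positional branching admits one of size $n^{O(P/\varepsilon)}$.*

**Proof.** For variable dichotomy, branch on any fractional $x_{js}$ with $j$ major and $s<p_j/\delta$. If there is none, each major job is late or has a single start time. Lemma 1(a) and Theorem 2 then apply.

We count leaves by their 1-branches, as do Encz et al. [2025]. There are at most $V=LK\lceil P/\delta\rceil$ eligible variables, so a path has length at most $V$. By (∗), it contains at most $5L/\delta$ 1-branches, and their positions determine the path. The size is thus at most $(V+1)^{5L/\delta}$.

For positional branching, stop at depth $\min\{n,\lceil P/\delta\rceil\}$. There the fixed jobs are pinned and all other jobs are late. $\square$

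The standard device of recursing into the smaller subtree, as in Ehrenfeucht and Haussler [1989], also relates the two dichotomies on each instance.

**Lemma 3** *Suppose that all nodes contain the same cuts. If GUB dichotomy has an $\varepsilon$-tree of size $N$, then variable dichotomy has one of size at most $N^\kappa$, where $\kappa=\log_2(T+1)$.*

**Proof.** Let the root split $A_j$ into two parts whose subtrees have sizes $N_1\le N_2$. Branch successively on the variables of the first part. Simulate the first subtree below each 1-branch, and the second subtree below the last 0-branch. Every new leaf is a restriction of an old one. By induction, the size is at most $TN_1^\kappa+N_2^\kappa$. By convexity, $(N_1+N_2)^\kappa-N_2^\kappa\ge(2^\kappa-1)N_1^\kappa=TN_1^\kappa$. $\square$

## 5 Lower bounds

We now assume the hypotheses of Theorem 1 and put $m=\lfloor1/(6000\varepsilon)\rfloor$.

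The construction exploits the backlog that a long job causes in a stream of short jobs. If the linear program divides the long job between two positions, it can clear the backlog of one alternative in the idle time of the other. We will show that $k$-cuts cannot detect this and that branching has to pay for it separately in many places.

### 5.1 The instances

Let $p$ be a power of two with $4\sqrt P\le p\le P$. By taking $\varepsilon_0$ small, we may assume $m\ge100$ and $p\ge1000$. The *block* of $p$ is the interval $[10mp,20mp)$, divided into $m$ *cells* of length $10p$. It has the following jobs.

- A *unit job*, of length 1, is released at every even time in the block. Those released in cell $i$ have weight $(m+1-i)/p^2$.
- There are $m$ *long jobs*, of length $p$ and weight $1/(20p)$, released at the beginning of the block.

Different blocks are disjoint. For an instance with $\ell$ blocks, write

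$$z(x)=z_0+D(x),\qquad z_0=\sum_jw_j(r_j+p_j),\qquad D(x)=\sum_jw_j(\mu_j-r_j).$$

Each block has $5mp$ unit jobs, and it follows that $z_0\le101m^3\ell$.

**Lemma 4** *Every schedule has $D\ge0.49m^2\ell$.*

**Proof.** Consider one block, and measure time from its beginning. Fix $i\le m$. Consider the unit jobs of the first $i$ cells, and the $n_i$ long jobs of the block whose start times $s$ satisfy $s+2p\le10ip$. For integral $\tau$, let $\beta(\tau)$ count these unit jobs with $r_j<\tau\le S_j$. Their total waiting time is $\sum_\tau\beta(\tau)$.

For each of the $n_i$ long jobs, define $\beta_s(\tau)=\frac12\min\{\tau-s,\,s+2p-\tau\}$ on $(s,s+2p]$, and zero elsewhere. Call it *rising* on $(s,s+p]$ and *falling* on $(s+p,s+2p]$. At any $\tau$, at most one of these functions is rising and at most one is falling.

For integers $0\le u<\tau\le10ip$, at least $(\tau-u-1)/2$ unit jobs are released in $[u,\tau)$. So $\beta(\tau)$ is at least this number minus the time in $[u,\tau)$ not used by long jobs. If only $\beta_s$ is rising or falling at $\tau$, taking $u=s$ gives $\beta(\tau)\ge\beta_s(\tau)-\frac12$. If $\beta_s$ is falling and $\beta_{s'}$ is rising, taking $u=s$ gives

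$$\beta(\tau)\ge\beta_s(\tau)+(\tau-s')-\tfrac12\ge\beta_s(\tau)+\beta_{s'}(\tau)-\tfrac12.$$

Since $\sum_\tau\beta_s(\tau)=p^2/2$, the total waiting time is at least $n_i(p^2/2-p)$.

Summing over $i$, we find that the unit jobs of the block contribute at least $(\frac12-\frac1p)\sum_in_i$ to $D$. A long job that starts at $s$ is counted in at least $m-(s+2p)/(10p)$ of the numbers $n_i$, and it contributes $s/(20p)$ itself. It thus accounts for at least $(\frac12-\frac1p)(m-\frac15)\ge0.49m$. $\square$

### 5.2 Fractional solutions that satisfy all cuts

In each block, assign the long jobs to the cells bijectively. Within a cell, we measure time from its beginning.

The unit jobs released before $5p$ are *active*. The others are *passive*, and in the solutions below they always start at their release dates. The *parking slot* of an active job $j$ is $r_j+5p+1$. Parking slots are distinct odd times in $[5p,10p)$.

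A *closed pattern* is a feasible integral schedule of the jobs of a cell. In it, the long job starts in $[0,3p]$, and each active job starts in $[r_j,5p)$ or at its parking slot.

An *open pattern* is specified by an *offset* $s\in\{0,2,\dots,p\}$ and a set of at most $p/250$ *parked* active jobs. For $u\in\{s,s+2p\}$, the *group* $G_u$ consists of the unparked unit jobs released in $[u,u+p)$. Its *pool* $Q_u$ consists of the $p/4$ odd times in $[u+p,u+3p/2)$. The pattern is as follows.

- The long job starts at $s$ and at $s+2p$, each with value $\frac12$.
- Each job of $G_u$ has value $\frac12$ at its release date and value $2/p$ at each time of $Q_u$.
- Parked jobs start at their parking slots.
- All other unit jobs start at their release dates.

Since $|G_u|\le p/2$, an open pattern satisfies (1) and (2). A *patterned solution* uses an open or a closed pattern in each cell.

**Lemma 5** *A patterned solution with at most $m\ell/1300$ closed patterns has $z(x)<z^*/(1+\varepsilon)$.*

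**Proof.** In a group without parked jobs, the mean release date is $u+p/2-1$. The mean of the pool is $u+5p/4$. So the total waiting time of the unit jobs in an open pattern is at most

$$2\cdot\frac p2\cdot\frac12\Big(\frac{3p}4+1\Big)+\frac p{250}(5p+1)\le0.4p^2.$$

In a closed pattern it is at most $\frac{5p}2(5p+1)\le13p^2$. The long job of cell $i$ contributes at most $i/2$ to $D$. Therefore

$$D(x)\le\ell\sum_{i=1}^m\big(0.4(m+1-i)+0.5i\big)+13m\cdot\frac{m\ell}{1300}\le0.47m^2\ell.$$

By Lemma 4 and $z(x)\le102m^3\ell$, we obtain $z^*-z(x)\ge0.02m^2\ell\ge z(x)/(5100m)>\varepsilon z(x)$. $\square$

**Lemma 6** *A patterned solution satisfies all $k$-cuts.*

**Proof.** Let $ax\le b$ be a $k$-cut. We may assume $a\ge0$, since replacing negative coefficients by zero preserves validity for partial schedules. We construct a random partial schedule that uses $(j,t)$ with probability $x_{jt}$ whenever $a_{jt}>0$. Taking expectations then gives $ax\le b$.

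Form a bipartite graph between the jobs in groups and the start times, with an edge $(j,t)$ if $a_{jt}>0$ and $x_{jt}>0$. A matching is a partial schedule and hence has at most $k$ edges. By König's theorem, there is a vertex cover of size at most $k$. An even time is adjacent only to the job released at that time, so it can be replaced in the cover by that job. The cover thus consists of a set $J^*$ of jobs and a set $Q^*$ of pool times. Moreover, $|J^*|+|Q^*|\le k\le p/4$ for every block.

Schedule all jobs that are integral in $x$ as prescribed. In each open pattern, choose the position of the long job by a fair coin. For each group $G_u$, put $g=|G_u\cap J^*|$ and proceed in two stages.

First, if the long job is not at $u$, start the jobs of $G_u\cap J^*$ at their release dates. If it is at $u$, assign them to distinct times of $Q_u$, uniformly at random. These jobs then have the probabilities prescribed by $x$. A given time of $Q_u$ remains free with probability $1-2g/p$.

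Second, add dummy jobs to $G_u\setminus J^*$ until it has $p/2-g\ge p/4$ elements. Independently of the earlier choices, map $Q_u\cap Q^*$ into this set by a uniformly random injection. If a time is free and its image is a real job, start that job at that time. For $j\in G_u\setminus J^*$ and $t\in Q_u\cap Q^*$, the pair $(j,t)$ is used with probability

$$\frac{1-2g/p}{p/2-g}=\frac2p=x_{jt}.$$

The result is a partial schedule. Since every edge meets $J^*\cup Q^*$, it has the required probabilities. $\square$

### 5.3 Variable dichotomy and GUB dichotomy

Take a block for every power of two in $[4\sqrt P,P]$. Then $\ell=\Theta(\log P)$, and there are at most $12mP\le n$ jobs. Put

$$R=\lfloor P^{1/4}/8\rfloor,\qquad h=\lceil m\ell/2600\rceil.$$

Note that $R^2\le p/250$ in every block. The next proof follows a path through the tree in the manner of the asymmetric Prover–Delayer games of Beyersdorff, Galesi, and Lauria [2010].

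**Theorem 5** *On this instance, with all $k$-cuts at every node, an $\varepsilon$-tree that uses only variable dichotomy has size at least $R^h$. An $\varepsilon$-tree that uses GUB dichotomy, possibly mixed with variable dichotomy, has size at least $\min\{R,m/8000\}^h$.*

**Proof.** Consider an $\varepsilon$-tree of size $N$, and fix for the moment any assignment of long jobs to cells. We walk from the root to a leaf, regarding each cell as open or closed. An open cell has a set of parked jobs and a set of surviving offsets. A closed cell has a fixed closed pattern. Initially all cells are open, no job is parked, and all offsets survive.

We maintain that the current node allows all *live* start times, defined as follows.

- For an unparked active job in an open cell, the parking slot and all times in $[r_j,5p)$ are live.
- For the long job of an open cell, $s$ and $s+2p$ are live for every surviving offset $s$.
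- For any other job, only its assigned time is live.

An open cell can be closed using only live times, with any one prescribed job at any prescribed live time. To put the long job at a given live time, park all active jobs. To put an active job at $t<5p$, park the other active jobs, take a surviving offset $s$, and start the long job at whichever of $s$ and $s+2p$ leaves $t$ free.

Suppose that the current node branches on job $j$. If one child allows all live times of $j$, we move there. Otherwise $j$ belongs to an open cell, and there are three cases.

1. *Job $j$ is active.* The *main* child is the one that allows its parking slot. The other child, the *side* child, allows another live time of $j$.
2. *Job $j$ is long, and the node branches on a variable $x_{jt}$.* Then $t$ is live. The main child is $x_{jt}=0$, and the side child is $x_{jt}=1$.
3. *Job $j$ is long, and the node uses GUB dichotomy.* We move to the left child and close the cell with $j$ at its earliest live time. From then on, the latest allowed start time of $j$ lies in its assigned cell.

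In cases 1 and 2, suppose first that the side child has at most a fraction $1/R$ of the leaves below the current node. We move there and close the cell, with $j$ at a live time that this child allows. Otherwise we move to the main child and *charge* the cell. In case 1 we then park $j$, and in case 2 we delete the offset belonging to $t$. When a cell receives its $R^2$th charge, we close it. Since $R^2\le p/250$, some offset always survives, and an open cell has at most $p/250$ parked jobs.

A move to a side child divides the number of leaves below the current node by at least $R$. So do the $R^2$ charges of one cell together, because $(1-1/R)^{R^2}\le1/R$. If $h_1$ cells are closed through cases 1 and 2, then $N\ge R^{h_1}$.

Let $h_2$ cells be closed through case 3. The final leaf allows a patterned solution with $h_1+h_2$ closed patterns. By Lemmas 5 and 6, $h_1+h_2>m\ell/1300$. Hence $h_1\ge h$ or $h_2\ge h$. With variable dichotomy alone, $h_2=0$, and the first claim follows.

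For the second claim, choose the assignment of long jobs to cells uniformly at random, independently in each block. The instance and the tree do not depend on this choice. Fix a leaf, and call a long job *located* if its latest allowed start time at this leaf lies in its assigned cell.

In one block, $e$ given jobs are all located with probability at most $(m-e)!/m!$. So some $e$ jobs are located with probability at most $1/e!$. Over all blocks, at least $h$ jobs are located with probability at most

$$\sum_{e_1+\dots+e_\ell=h}\ \prod_{c=1}^{\ell}\frac1{e_c!}=\frac{\ell^h}{h!}\le\Big(\frac{3\ell}h\Big)^h\le\Big(\frac{8000}m\Big)^h.$$

If $N<(m/8000)^h$, there is therefore an assignment for which no leaf has $h$ located jobs. The walk for this assignment has $h_2<h$. Hence $h_1\ge h$ and $N\ge R^h$. $\square$

### 5.4 Positional branching

**Theorem 6** *Under the hypotheses of Theorem 1, there is an instance with $n$ jobs and processing times at most $P$ on which every positional $\varepsilon$-tree has size $n^{\Omega(P/\varepsilon)}$.*

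**Proof.** Take a single block, with $p$ the largest power of two not exceeding $P$. It has at most $6mp$ jobs. Bring the number of jobs to $n$ by adding *fillers* of length 1, release date 0, and weight 0.

Consider a node whose sequence consists of at most $10mp$ fillers. It allows a solution with open patterns in all cells and the remaining fillers scheduled after the block. Lemmas 5 and 6 still apply, since the fillers are integral and have weight zero. So this node is not a leaf.

The dominance rule never omits a filler. Every sequence of $10mp$ distinct fillers therefore occurs as a node, and the size is at least $(n-16mp)^{10mp}\ge(n/2)^{10mp}$. $\square$

**Proof of Theorem 1.** The upper bounds follow from Theorem 3 with the midpoint rule and from Theorem 4, using $L\le1+\log_2P$ and $P\ge1/\varepsilon$.

For the lower bounds, $h=\Omega(\log P/\varepsilon)$. If $\varepsilon_0$ is small enough, then $R\ge P^{1/5}$ and $\min\{R,m/8000\}\ge(1/\varepsilon)^{1/5}$. Now apply Theorems 5 and 6, and note that $(1/\varepsilon)^{\log P}=P^{\log(1/\varepsilon)}$. $\square$

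## 6 Conclusions

For a fixed tolerance, GUB dichotomy needs only polynomially many nodes in the size of the time-indexed formulation. For a sufficiently small fixed tolerance, neither of the other two strategies has this property. On the instances of Section 5.3, where we may take $T=O(P/\varepsilon)$, passing from GUB dichotomy to variable dichotomy raises the size from $N$ to $N^{\Omega(\log T)}$. By Lemma 3, this is the largest possible separation, up to the constant in the exponent.

Van den Akker, Hurkens, and Savelsbergh [1995] observed that instances with a small integrality gap can be hard. The instances of Section 5.3 show this in a strong form. All their jobs are late for $\delta=1/(10m)$, so Theorem 2 bounds the relative gap at the root by $3/m=O(\varepsilon)$. The entire tree required by Theorem 5 is thus spent on reducing the gap by a constant factor.

The results are asymptotic, and their constants are too large to predict running times for thirty jobs. The mean rule differs from the original one by restricting the eligible jobs and capping the branching point, and we have not bounded the unmodified rule with cuts. The lower bounds do not cover symmetry breaking, further dominance rules, or cuts that are valid only for complete schedules.
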